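# Root-$n$ estimation of a single index under covariate measurement error without an exact extrapolant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-index model when the covariates carry normal measurement error of fixed size. The existing root-$n$ theory for simulation-extrapolation (SIMEX) assumes an exact extrapolant. We construct a root-$n$ asymptotically normal estimator of the index without this assumption. The link is unknown and needs only two derivatives. The covariate distribution is also unknown, and must admit suitable polynomials with conditional mean zero given the index. This requirement is much weaker than the linearity condition. It covers all finite normal mixtures and, when the derivative of the link is almost surely nonzero, all piecewise polynomial densities on polytopes. We then determine, up to a factor of two in the error variance, when root-$n$ inference can remain valid under arbitrary local changes of the covariate distribution.

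*AMS Subject Classifications:* primary 62G05, 62G08; secondary 62G20.

## 1 Introduction

The single-index model makes nonparametric regression on several covariates tractable by letting them act through one linear combination. It takes the form
$$Y=g(\beta^TX)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1.1}$$
where $X\in\mathbb R^p$, $p\ge2$, and the link $g$ is unknown. For identification, $\|\beta\|=1$ and $\beta_r>0$ for a given $r$. We write $T=\beta^TX$. When $X$ is observed, $\beta$ can be estimated at the root-$n$ rate; see, for example, Härdle, Hall and Ichimura (1993).

Here we observe $n$ independent copies of $(W,Y)$, where
$$W=X+U,\qquad U\sim N(0,\Sigma_u),\tag{1.2}$$
and $U$ is independent of $(X,Y)$. The matrix $\Sigma_u$ is known and may be singular. Its largest eigenvalue is $\sigma^2>0$.

Several approaches to such models are available. Taupin (2001) and Butucea and Taupin (2008) obtained parametric rates for certain regression functions of known form. Carroll and Li (1992) allowed an unknown link under the linearity condition, which requires $E(X\mid T)$ to be affine in $T$. Li and Yin (2007) and Zhang, Zhu and Zhu (2014) developed this surrogate dimension reduction further. Dong, Otsu and Taylor (2021) obtained root-$n$ average derivative estimators by kernel deconvolution, which relies on smoothness of the covariate density as well as of the regression function.

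The closest work is Yang, Tong and Li (2016), who adapted the SIMEX method of Cook and Stefanski (1994) to (1.1)–(1.2). Their Theorem 1 gives root-$n$ asymptotic normality under their condition (C7), that the extrapolant is exact. The same assumption appears in later SIMEX theory, such as Spicker, Wallace and Yi (2021).

In the single-index model this assumption is severe. The population index $\beta(\lambda)$ at added noise level $\lambda$ is a unit vector. If the quadratic extrapolant $\psi_1+\psi_2\lambda+\psi_3\lambda^2$ is exact on five or more grid points, then the quartic $\|\psi_1+\psi_2\lambda+\psi_3\lambda^2\|^2-1$ vanishes identically. Hence $\psi_3=\psi_2=0$. Thus the quadratic extrapolant is exact only when the naive estimator has no asymptotic bias to correct.

This paper removes (C7) and makes three contributions. First, we obtain root-$n$ asymptotic normality for twice differentiable links and a class of covariate distributions that goes far beyond the linearity condition and includes discontinuous densities. The estimator does not know the family to which the distribution belongs. The main idea is that a polynomial can replace the unknown link exactly in any finite set of moment equations. Second, for unknown meromorphic links we obtain inference that is also stable under local changes of the covariate distribution. Third, we show that the conditions for this stability, on both the link and the covariates, are nearly necessary.

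Some of our tools are borrowed. Unbiased correction of entire functions and its relation to SIMEX are due to Stefanski (1989) and Stefanski and Cook (1995). The function spaces are those of Bargmann (1961). Products of a residual and a conditionally centered function are the estimating functions of Ma and Zhu (2012). Multiplying a known regression function by a weight to remove its singularities appears in Butucea and Taupin (2008). Bennett et al. (2023) combine penalized estimates of non-unique nuisance functions with debiasing. Our converse uses the duality argument of van der Vaart (1991); see also Tsiatis and Ma (2004).

Section 2 gives the estimators and their properties. Section 3 verifies the conditions in examples, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Main Results

### 2.1 Methodology

For $a>0$, let $F_a^q$ be the Hilbert space of real power series $u(x)=\sum_\alpha u_\alpha x^\alpha$ in $q$ variables with
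$$\|u\|_a^2=\sum_\alpha\alpha!\,a^{-|\alpha|}u_\alpha^2<\infty .$$
Fix positive constants with $\omega_1+\omega_2<\omega<\sigma^{-2}$, and put
$$\omega_3=\omega-\omega_2,\qquad \mathcal A=F^1_{\omega_1},\qquad \mathcal H=F^p_{\omega_2}.$$
Let $P_k$ project $\mathcal H$ onto the polynomials of degree at most $k$, with $P_\infty=I$. We identify a $q$-tuple in $\mathcal H$ with a linear map $\mathbb R^q\to\mathcal H$, and denote adjoints by a star.

Write $A_\gamma(x)=A(\gamma^Tx)$ and $\mathbb S=\{\gamma:\|\gamma\|=1,\gamma_r\ge0\}$. For a compact operator $R$, let $R^\dagger$ be its Moore–Penrose inverse after singular values below $n^{-1/4}$ are set to zero. We call $v$ an *instrument* if $E\{v(X)\mid T\}=0$.

**(I) Extrapolation step**

We extrapolate moments, for which the extrapolant is known. If $U'$ is an independent copy of $U$, then $E\{(W+\sqrt\lambda U')^\alpha\mid W\}$ is a polynomial in $\lambda$. Its value at $\lambda=-1$ is $H_\alpha(W)$, where $H_\alpha(w)=E(w+\mathrm iU)^\alpha$. For $u\in F^p_\omega$, set
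$$\ell_w(u)=\sum_\alpha u_\alpha H_\alpha(w),\qquad \hat L_j(u)=\frac1n\sum_{i=1}^nY_i^j\ell_{W_i}(u),\quad j=0,1 .$$
A pair $\theta=(A,B)\in\mathcal A^2$ represents the candidate link $A/B$. Define $\hat M(\gamma)\theta\in\mathcal H$ by
$$\langle\hat M(\gamma)\theta,v\rangle=\hat L_1(B_\gamma v)-\hat L_0(A_\gamma v),\qquad v\in\mathcal H .$$
Also put
$$\hat\Gamma(\gamma)A=-\hat M(\gamma)(A,0),\qquad \hat y=\hat M(\gamma)(0,1),\qquad \hat D(\gamma,\theta)=\partial_\gamma\hat M(\gamma)\theta .$$

**(II) Estimation step**

We use the norms
$$\|h\|_S^2=\int(h^2+h'^2+h''^2)e^{-2|t|}dt,\qquad \|h\|_*=\sup_te^{-\omega_3t^2/2}\{|h(t)|+|h'(t)|\}.$$

**Step 1.** Let $(\bar\beta,\bar h,\bar\mu)$ minimize, to within $1/n$,
$$n^{1/4}\sum_{j=0}^1\sum_\alpha\frac1{\alpha!}\Big|\hat L_j(x^\alpha)-\int h(\gamma^Tx)^jx^\alpha d\mu\Big|+\|h\|_S^2+\int e^{2\|x\|}d\mu\tag{2.1}$$
over $\gamma\in\mathbb S$, functions $h$ and probability measures $\mu$.

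**Step 2.** Let $t_n=n^{-1/2}\log n$. Call $(\gamma,A)\in\mathbb S\times\mathcal A$ *$k$-feasible* if
$$\|\gamma-\bar\beta\|+\|A-\bar h\|_*\le1/k,\qquad\|A\|_{\omega_1}\le\log n,\qquad\|P_k\hat M(\gamma)(A,1)\|\le t_n .$$
Take a feasible pair for the largest possible $k\le n$, and denote its first component by $\tilde\beta$.

**Step 3.** For each $k\le n$, put $\tilde\Gamma_k=P_k\hat\Gamma(\tilde\beta)$ and
$$\tilde R_kA=\big(\tilde\Gamma_kA,\;P_k\hat D(\tilde\beta,(A,0))\big).$$
Define $\bar D_k:\mathbb R^p\to P_k\mathcal H$ by
$$\langle\bar D_kd,v\rangle=-\int\bar h'(\bar\beta^Tx)\,d^Tx\,v(x)\,d\bar\mu,\qquad v\in P_k\mathcal H.$$
The working pair is $\tilde\theta_k=(\tilde A_k,1)$, where
$$A_k^\flat=\tilde R_k^\dagger(P_k\hat y,\bar D_k),\qquad \tilde A_k=A_k^\flat+\tilde\Gamma_k^\dagger(P_k\hat y-\tilde\Gamma_kA_k^\flat).$$

**(III) Correction step**

Let the columns of $\tilde J$ be an orthonormal basis of $\tilde\beta^\perp$. Given $k$ and a pair $\tilde\theta=(\tilde A,\tilde B)$, set
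$$\tilde D=P_k\hat D(\tilde\beta,\tilde\theta)\tilde J,\qquad \tilde v=(I-\tilde\Gamma_k\tilde\Gamma_k^\dagger)\tilde D,\qquad \tilde I=\tilde v^*\tilde D,\tag{2.2}$$
$$\varphi_i=\tilde J\tilde I^{-1}\big\{Y_i\ell_{W_i}(\tilde B_{\tilde\beta}\tilde v)-\ell_{W_i}(\tilde A_{\tilde\beta}\tilde v)\big\}.\tag{2.3}$$
The $p-1$ components of $\tilde v$ are estimated instruments. Write $\tilde I_k$ and $\varphi_{ik}$ for these quantities when $\tilde\theta=\tilde\theta_k$.

To choose the degree, put $s_k=\min\{\lambda_{\min}(\tilde I_k),1\}/k$. Take weights $w_k\propto(s_k-\max_ls_l/2)_+$ that sum to one, and let $\hat\varphi_i=\sum_kw_k\varphi_{ik}$. The estimator is
$$\hat\beta=\frac{\tilde\beta-n^{-1}\sum_i\hat\varphi_i}{\|\tilde\beta-n^{-1}\sum_i\hat\varphi_i\|},$$
and $\hat V$ is the sample covariance matrix of the $\hat\varphi_i$. If a step is undefined, an arbitrary value is returned. This event will have probability tending to zero.

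**A variant for meromorphic links.** Compute $\hat L_0,\hat L_1$ from the first $\lfloor n/2\rfloor$ observations. Replace (II) by letting $(\tilde\beta,\tilde\theta)$ minimize, to within $1/n$,
$$n\|\hat M(\gamma)\theta\|^2+n\{\hat L_0(B_\gamma)-1\}^2+\|\theta\|^2\tag{2.4}$$
over $\mathbb S\times\mathcal A^2$. Use (2.2) with $k=\infty$, and evaluate (2.3) on the remaining $m$ observations. Let $\check\beta$ be $\tilde\beta-m^{-1}\sum_i\varphi_i$ scaled to unit length, and let $\check V$ be the sample covariance matrix of these $\tilde J^T\varphi_i$.

### 2.2 Asymptotic properties

We use the following conditions.

- **(A1)** $X$ has a Lebesgue density, its support is the closure of an open set, and $E\varepsilon^2>0$.
- **(A2)** $\|g\|_S<\infty$ and $P\{g'(T)\ne0\}>0$.
- **(A3)** $E\big[(1+Y^2)\exp\{\omega\|X\|^2/(1-\sigma^2\omega)\}\big]<\infty$.
- **(A4)** For every nonzero $d\perp\beta$, some polynomial instrument $v$ satisfies $E\{g'(T)v(X)d^TX\}\ne0$.

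*Remark 1.* Suppose that $X$ is bounded, as in Yang, Tong and Li (2016). Then (A3) only asks that $EY^2<\infty$, and a $C^2$ link can be modified outside the range of $T$ so that $\|g\|_S<\infty$. Condition (A4) is a rank condition. The linearity condition supplies instruments of degree one, whereas (A4) allows any degree. Neither the instruments nor their degrees need to be known.

**Theorem 1.** *Under (A1)–(A4),*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}N(0,V),\qquad\hat V\xrightarrow{P}V,$$
*where $V$ is the covariance matrix of the vector in (A.6) and has rank $p-1$.*

Theorem 1 gives the root-$n$ normal limit of Yang, Tong and Li (2016) with no assumption on an extrapolant. Like their theorem, it concerns a fixed distribution. To describe when inference is also locally stable, we introduce two growth indices, with the convention $\inf\emptyset=\infty$.

- The *link index* $\kappa_g$ is the infimum of those $a$ for which $g(T)B(T)=A(T)$ almost surely for some $A,B\in F^1_a$ with $B\not\equiv0$.
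- The *design index* $\kappa_X$ is the infimum of those $a$ with the following property. For every nonzero $d\perp\beta$, there is an instrument $v\in F^p_a$ such that $E\{v(X)d^TX\mid T\}$ exists and is not almost surely zero.

Condition (A4) implies $\kappa_X=0$.

**Theorem 2.** *Suppose that (A1)–(A3) hold, $\kappa_g<\omega_1$ and $\kappa_X<\omega_2$. Then $\check\beta-\beta=O_p(n^{-1/2})$, $\|\check V\|+\|\check V^{-1}\|=O_p(1)$, and*
$$\sqrt m\,\check V^{-1/2}\tilde J^T(\check\beta-\beta)\xrightarrow{\mathcal L}N(0,I_{p-1}).$$

The last theorem needs one more condition.

- **(A5)** $\Sigma_u=\sigma^2I_p$, $X$ is bounded and $g\in C^2(\mathbb R)$. The function $E(\varepsilon^2\mid X)$ is bounded away from zero and $E(\varepsilon^4\mid X)$ is bounded. The product of the laws of $X$ and $Y$ is absolutely continuous with respect to their joint law $P$.

A nonsingular $\Sigma_u$ can be brought to this form by a linear change of coordinates. The last requirement holds, for example, when $\varepsilon$ has a positive conditional density.

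A *local sequence* is a sequence of laws $P_n$ of $(X,Y)$ with $\|dP_n/dP-1\|_\infty=O(n^{-1/2})$ and
$$E_n(Y\mid X)=(g+n^{-1/2}h)(\beta_n^TX),\qquad\beta_n=\frac{\beta+n^{-1/2}d}{\|\beta+n^{-1/2}d\|},$$
for some polynomial $h$ and some $d\perp\beta$. Model (1.2) is unchanged.

**Theorem 3.** *Suppose that (A1), (A2) and (A5) hold.*

*(a) If $\kappa_g<\omega_1$ and $\kappa_X<\omega_2$, the conclusions of Theorem 2 hold along every local sequence, with $\beta_n$ in place of $\beta$. Under (A4), those of Theorem 1 hold in the same sense along every local sequence that preserves the law of $X$.*

*(b) Suppose that $\sigma^2\max(\kappa_g,\kappa_X)>1$. If confidence sets $\mathcal C_n$ have asymptotic coverage at least $1-\tau$ along every local sequence, then for every $C>0$,*
$$\liminf_nP\{\sqrt n\operatorname{diam}(\mathcal C_n)>C\}\ge1-2\tau .$$

Locally stable root-$n$ inference is therefore possible when $\sigma^2(\kappa_g+\kappa_X)<1$ and impossible when $\sigma^2\max(\kappa_g,\kappa_X)>1$. The two thresholds coincide if either index is zero.

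In general, fix $c>2$ and take $\omega_1=\omega_2$ strictly between $1/(c\sigma^2)$ and $1/(2\sigma^2)$. Under the conditions of Theorem 3, the single estimator $\check\beta$ then gives such inference at error variance $\sigma^2$ whenever any procedure gives it at variance $c\sigma^2$.

## 3 Examples

### 3.1 Covariate distributions

**Proposition 1.** *Under (A1)–(A3), condition (A4) holds in each of the following cases, whatever the value of $\beta$.*

*(i) $E(X\mid T)$ is affine in $T$.*

*(ii) The law of $X$ is a finite mixture of nondegenerate normal laws.*

*(iii) The law of $X$ is a finite mixture of nondegenerate normal laws and polynomial densities on bounded polytopes, and $g'(T)\ne0$ almost surely.*

**Proof.** Fix a nonzero $d\perp\beta$ and put $Z=d^TX$. It suffices to find a polynomial instrument $u$ such that $g'(T)E(uZ\mid T)$ is not almost surely zero. Indeed, moment determinacy, recalled in the Appendix, then shows that $v=T^lu$ satisfies (A4) for some $l$.

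In case (i), take $u=Z-E(Z\mid T)$. Then $E(uZ\mid T)=\operatorname{var}(Z\mid T)>0$.

In the other cases, let $f_T$ be the density of $T$. On polynomials $v(t,z)$ of degree at most $k$, consider the linear map
$$v\mapsto f_T(t)E\{v(T,Z)\mid T=t\}.$$
A normal component contributes a fixed normal density times a polynomial of degree at most $k$. A polytope contributes a piecewise polynomial of degree $k+O(1)$, with knots at the projections of its vertices. The range thus has dimension $O(k)$, while the domain has dimension $(k+1)(k+2)/2$. Hence some nonzero $v$ is an instrument.

If $E(Z^jv\mid T)=0$ for all $j\ge0$, then $Ev^2=0$, which is impossible. Take the least $j\ge1$ for which this fails, and put $u=Z^{j-1}v$. This proves (iii). In case (ii), $E(uZ\mid T=t)$ is real analytic and therefore nonzero almost everywhere, so (A2) suffices. $\square$

Case (iii) includes all histogram densities, which are dense in $L^1$ among probability densities. Case (i), with $\omega$ small, includes the simulation design of Yang, Tong and Li (2016).

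A condition on the design cannot be dropped from Theorem 3(a). On $[0,1]^2$, take $\beta=(1,0)^T$ and
$$f(t,z)=1+\sum_{j\ge1}c_j(t)\cos(\pi jz).$$
Here the $c_j$ are nonzero smooth functions with disjoint supports in $(0,1/2)$, small enough that $f\ge1/2$ and $f\in C^\infty$.

Let $v$ be an entire instrument. Then $\int_0^1v(t,z)dz=0$ for $t\in(1/2,1)$, and hence for all $t$. Using the set where $c_j\ne0$ in the same way gives $\int_0^1v(t,z)\cos(\pi jz)dz\equiv0$ for every $j$. So $v=0$ and $\kappa_X=\infty$. For this design, Theorem 3(b) applies at every positive error variance, even if the unknown link happens to be linear.

### 3.2 Link functions

Theorem 1 allows nonanalytic links such as cubic splines. For Theorem 2, Lemma 1(a) gives $\kappa_g=0$ for every ratio of entire functions of order less than two. These include rational expressions in polynomials, exponentials and trigonometric functions, and hence all finite sums of logistic curves. The form of the expression need not be known.

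## 4 Conclusion

Root-$n$ asymptotic normality in the single-index measurement error model requires neither an exact extrapolant nor the linearity condition. Polynomial instruments suffice for a twice differentiable link. Stability under changes of the covariate distribution is governed by the two indices $\kappa_g$ and $\kappa_X$.

Some questions remain. A factor of at most two separates our thresholds when both indices are positive, and the converse requires a nonsingular error covariance. We do not claim semiparametric efficiency. We have also not studied computation or finite-sample performance; the preliminary fits are nonconvex.

## Appendix

We repeatedly use *moment determinacy*: a signed measure $\nu$ with $\int e^{c\|x\|}d|\nu|<\infty$ for some $c>0$ is zero if all its moments vanish. This holds because its Fourier transform is analytic in a strip.

**Lemma 1.**

*(a) Every $u\in F^q_a$ is entire, with $|u(z)|\le\|u\|_ae^{a\|z\|^2/2}$. Conversely, a real entire function that is $O(e^{a'\|z\|^2/2})$ for some $a'<a$ belongs to $F^q_a$.*

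*(b) $\|uv\|_{a+b}\le\|u\|_a\|v\|_b$.*

*(c) The operator $A\mapsto A_\gamma$ from $\mathcal A$ to $F^p_{\omega_3}$ is analytic in $\gamma$ near the closed unit ball. It and its derivatives are compact.*

*(d) As a functional on $F^p_\omega$, $\ell_W$ satisfies $E\{\ell_W(u)\mid X,Y\}=u(X)$ and*
$$E(\|\ell_W\|^2\mid X,Y)\le(1-\sigma^2\omega)^{-p}\exp\{\omega\|X\|^2/(1-\sigma^2\omega)\}.$$

**Proof.** Part (a) follows from the Cauchy–Schwarz inequality and the identity
$$\|u\|_a^2=(a/\pi)^q\int_{\mathbb C^q}|u(z)|^2e^{-a\|z\|^2}dz.$$
For (b), apply Cauchy–Schwarz to each coefficient of $uv$, using
$$\sum_{\mu+\nu=\alpha}\frac{a^{|\mu|}b^{|\nu|}}{\mu!\,\nu!}=\frac{(a+b)^{|\alpha|}}{\alpha!}.$$

For (c), the part of the operator acting on degree $j$ has rank at most one and is polynomial in $\gamma$. Its norm is $(\omega_1\|\gamma\|^2/\omega_3)^{j/2}$, also for complex $\gamma$. Since $\omega_1<\omega_3$, the sum over $j$ converges uniformly on a complex ball of radius greater than one.

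For (d), the generating function is
$$\sum_\alpha s^\alpha H_\alpha(w)/\alpha!=\exp(s^Tw-s^T\Sigma_us/2).$$
At $w=x+U$ it has mean $e^{s^Tx}$. The product of its values at $s$ and $s'$ has mean $\exp\{(s+s')^Tx+s^T\Sigma_us'\}$. With $\zeta=(U+\mathrm iU')/\sqrt2$, comparison of coefficients gives
$$EH_\alpha(x+U)=x^\alpha,\qquad EH_\alpha(x+U)^2=E|(x+\zeta)^\alpha|^2 .$$
Hence
$$E\|\ell_{x+U}\|^2=\sum_\alpha\omega^{|\alpha|}EH_\alpha(x+U)^2/\alpha!=Ee^{\omega\|x+\zeta\|^2}.$$
Evaluating this Gaussian integral in the eigenbasis of $\Sigma_u$ gives the bound. Unbiasedness extends from polynomials by continuity. $\square$

Put $L_j(u)=E\{Y^ju(X)\}$, and let $M,\Gamma,y$ be the corresponding population quantities. By (A3) and Lemma 1, $\|\hat L_j-L_j\|=O_p(n^{-1/2})$. It follows that $M(\gamma)$ is smooth in $\gamma$, that it and its derivatives are compact, and that
$$\sup_{\|\gamma\|\le1}\big\{\|\hat M(\gamma)-M(\gamma)\|+\|\partial_\gamma\hat M(\gamma)-\partial_\gamma M(\gamma)\|\big\}=O_p(n^{-1/2}).\tag{A.1}$$
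The derivative $D(\theta)=\partial_\gamma M(\beta)\theta$ is given by
$$\langle D(\theta)d,v\rangle=E\big[\{g(T)B'(T)-A'(T)\}\,d^TX\,v(X)\big].\tag{A.2}$$
Define $D_0$ by $\langle D_0d,v\rangle=-E\{g'(T)d^TX\,v(X)\}$.

By moment determinacy, the null space of $\Gamma(\beta)^*$ consists exactly of the instruments in $\mathcal H$. Let $\Pi_k$ project onto the instruments in $P_k\mathcal H$. Conditioning on $T$ gives
$$\Pi_kM(\beta)=0,\qquad k\le\infty.\tag{A.3}$$

We also need an identification fact. Suppose that $\gamma\in\mathbb S$, that $A,B\in C^1$, and that $B$ has only isolated zeros. Then
$$g(T)B(\gamma^TX)=A(\gamma^TX)\ \text{a.s.}\quad\Longrightarrow\quad\gamma=\beta.\tag{A.4}$$
Indeed, the identity extends to the support of $X$ by continuity. By (A1) and (A2), some interior point of the support has $g'(\beta^Tx)B(\gamma^Tx)\ne0$. Differentiating there in directions orthogonal to $\gamma$ gives $\gamma=\pm\beta$, and $\beta_r>0$ fixes the sign.

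The support of $T$ has no isolated points, so the values of $g$ on it determine $g'(T)$. In Lemmas 2 and 3 and the proof of Theorem 1, we may therefore take $g$ to be the unique extension of these values with least $\|\cdot\|_S$ norm.

**Lemma 2.** *Under (A1)–(A3), in probability, $\bar\beta\to\beta$, $\|\bar h-g\|_*\to0$, and $\bar D_k\to P_kD_0$ for each fixed $k$.*

**Proof.** By Cauchy–Schwarz, the first term of (2.1) at the true index, link and covariate law is $O_p(n^{-1/4})$. From any subsequence, extract a further one along which this term and $\|\hat L_j-L_j\|$ tend to zero almost surely. We argue pathwise along it. We have
$$\limsup\Big\{\|\bar h\|_S^2+\int e^{2\|x\|}d\bar\mu\Big\}\le\|g\|_S^2+Ee^{2\|X\|},$$
and each moment discrepancy in (2.1) tends to zero.

Consider a limit point $(\gamma,h,\mu)$ of $(\bar\beta,\bar h,\bar\mu)$, with weak convergence in the last two coordinates. The Sobolev embedding gives $|\bar h(t)|+|\bar h'(t)|\le Ce^{|t|}$ and local $C^1$ convergence. Hence $\|\bar h-h\|_*\to0$. By uniform integrability, the $\bar\mu$-integrals of $x^\alpha$, $\bar h(\bar\beta^Tx)x^\alpha$ and $\bar h'(\bar\beta^Tx)x^\alpha$ converge to their counterparts at the limit point.

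Moment determinacy now shows that $\mu$ is the law of $X$, and then that $h(\gamma^TX)=g(T)$ almost surely. Thus $\gamma=\beta$ by (A.4). Lower semicontinuity gives $\|h\|_S\le\|g\|_S$, so $h=g$. The limit point is therefore unique, and the three assertions follow. $\square$

**Lemma 3.** *Under (A2) and (A3), for every finite $k$ and every $\eta>0$ there is a polynomial $A$ with*
$$\|A-g\|_*<\eta,\qquad P_k\Gamma(\beta)A=P_ky,\qquad P_kD(A,0)=P_kD_0 .$$

**Proof.** By the Hahn–Banach theorem and moment determinacy, polynomials multiplied by $e^{-\omega_3t^2/4}$ are dense in $C_0(\mathbb R)$. Approximating $g'$ with this weight and integrating gives polynomials $Q_l$ with $\|Q_l-g\|_*\to0$.

The linear map
$$Kh=\big(E\{h(T)X^\alpha\},\,E\{h'(T)X^\alpha\}\big)_{|\alpha|\le k+1}$$
is continuous for $\|\cdot\|_*$. The image of the polynomials is finite dimensional, hence closed, and so contains $Kg$. On this image choose a linear right inverse $K^-$ with polynomial values. It is automatically continuous. For large $l$, the polynomial $A=Q_l+K^-(Kg-KQ_l)$ satisfies $KA=Kg$ and $\|A-g\|_*<\eta$. $\square$

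For $(a,b)\in(F^p_\omega)^2$, write $\xi(a,b)=Y\ell_W(b)-\ell_W(a)$, so that $E\|\xi\|^2<\infty$. Let $\bar\xi$ and $\bar\varphi$ be averages over the observations used in (2.3), and put $\tilde u=(\tilde A_{\tilde\beta}\tilde v,\tilde B_{\tilde\beta}\tilde v)$.

**Lemma 4.** *Fix $k\le\infty$. Define*
$$J=(I-\beta\beta^T)\tilde J,\qquad v^\circ=\Pi_kD(\tilde\theta)J,\qquad I^\circ=v^{\circ*}v^\circ,$$
$$\rho_n=\|\tilde\beta-\beta\|+\|P_kM(\tilde\beta)\tilde\theta\|+n^{-1/2},\qquad\delta_n=\|\tilde v-v^\circ\|+\rho_n .$$
*If $\|\tilde\theta\|+\|(I^\circ)^{-1}\|=O_p(1)$ and $\delta_n\rho_n=o_p(n^{-1/2})$, then $\tilde I=I^\circ+o_p(1)$ and*
$$\tilde\beta-\bar\varphi=\beta-\tilde J\tilde I^{-1}(\bar\xi-E\xi)(\tilde u)+o_p(n^{-1/2}).\tag{A.5}$$

**Proof.** The hypotheses imply $\delta_n=o_p(1)$. By (A.1), $\tilde D=P_kD(\tilde\theta)J+O_p(\rho_n)$. Hence $\tilde I=I^\circ+O_p(\delta_n)$.

Put $c=\tilde J^T(\tilde\beta-\beta)$. Since $\beta$ and $\tilde\beta$ are unit vectors, both $Jc$ and $\tilde Jc$ equal $\tilde\beta-\beta+O(\rho_n^2)$. By (A.3) and Taylor's formula,
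$$\begin{aligned}(E\xi)(\tilde u)=\tilde v^*M(\tilde\beta)\tilde\theta&=v^{\circ*}M(\tilde\beta)\tilde\theta+O_p(\delta_n\rho_n)\\&=v^{\circ*}D(\tilde\theta)(\tilde\beta-\beta)+O_p(\delta_n\rho_n)\\&=\tilde Ic+O_p(\delta_n\rho_n).\end{aligned}$$
Substitute this into $\bar\varphi=\tilde J\tilde I^{-1}\bar\xi(\tilde u)$. $\square$

The stochastic term in (A.5) is $O_p(n^{-1/2})$, and its component along $\beta$ is $o_p(n^{-1/2})$. Scaling to unit length therefore preserves (A.5), and also any finite convex combination of such expansions.

**Proof of Theorem 1.**

*Rate of $\tilde\beta$.* Fix $k$, and take $A$ from Lemma 3 with $\eta=1/(2k)$. By Lemma 2 and (A.1), the pair $(\beta,A)$ is $k$-feasible with probability tending to one. So the degree selected in Step 2 tends to infinity in probability. The selected pair $(\tilde\beta,A_n)$ thus satisfies $\|\tilde\beta-\beta\|+\|A_n-g\|_*=o_p(1)$.

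By (A4), there is a fixed finite vector $v$ of polynomial instruments such that $G=E\{g'(T)v(X)X^T\}$ is injective on $\beta^\perp$. Feasibility and (A.1) give $v^*M(\tilde\beta)(A_n,1)=O_p(t_n)$. Since $v$ is orthogonal to both $g(T)$ and $A_n(T)$,
$$v^*M(\tilde\beta)(A_n,1)=E\big[v(X)\{A_n(\beta^TX)-A_n(\tilde\beta^TX)\}\big]=-\{G+o_p(1)\}(\tilde\beta-\beta).$$
Here the expectation is over $X$ only. The last equality follows by integrating $A_n'$ along the segment between the two indices, and using $\|A_n-g\|_*\to0$ and dominated convergence. Hence $\tilde\beta-\beta=O_p(t_n)$.

*The working links.* Fix $k<\infty$, and let $R_k$ and $\Gamma_k$ be the population versions of $\tilde R_k$ and $\tilde\Gamma_k$ at $\beta$. They have finite rank and are estimated with error $O_p(t_n)$. By Weyl's inequality, truncation at $n^{-1/4}$ recovers their ranks with probability tending to one and preserves this error bound.

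For operators $R,Q$ of equal finite rank, the Moore–Penrose inverses satisfy $\|R^+-Q^+\|\le3\|R^+\|\|Q^+\|\|R-Q\|$ (Wedin, 1973). Therefore
$$\|\tilde R_k^\dagger-R_k^+\|+\|\tilde\Gamma_k^\dagger-\Gamma_k^+\|=O_p(t_n).$$
By Lemma 3, $(P_ky,P_kD_0)$ lies in the range of $R_k$. With Lemma 2, this shows that both $A_k^\flat$ and $\tilde A_k$ converge in probability in $\mathcal A$ to $A_k=R_k^+(P_ky,P_kD_0)$, and that $P_kD(A_k,1)=P_kD_0$. Moreover, by (A.3),
$$\begin{aligned}P_k\hat M(\tilde\beta)\tilde\theta_k&=(I-\tilde\Gamma_k\tilde\Gamma_k^\dagger)(P_k\hat y-\tilde\Gamma_kA_k^\flat)\\&=\Pi_kM(\beta)(A_k^\flat,1)+O_p(t_n)=O_p(t_n).\end{aligned}$$
Thus $\rho_n$ and $\delta_n$ in Lemma 4 are both $O_p(t_n)$.

*The limit.* The estimator does not depend on the choice of $\tilde J$. We may therefore assume that $\tilde J\to J_0$ in probability, where $J_0$ is an orthonormal basis of $\beta^\perp$. For each fixed $k$,
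$$\tilde v\to v_k=\Pi_kD_0J_0,\qquad\tilde I_k\to I_k=v_k^*v_k$$
in probability. By (A4), $I_k$ is nonsingular for all large $k$.

Each $s_k$ thus has a limit $s_k^0$, and $\max_ks_k^0>0$. Since $s_k\le1/k$, the weights converge to constants $w_k^0$. With probability tending to one, they are supported on the finite set $\{k:s_k^0\ge\max_ls_l^0/2\}$, on which $I_k$ is nonsingular.

Apply Lemma 4 to each $k$ in this set. Since $\tilde u$ converges in norm and $\|\bar\xi-E\xi\|=O_p(n^{-1/2})$, we obtain
$$\hat\beta-\beta=-\frac1n\sum_{i=1}^n\varphi(W_i,Y_i)+o_p(n^{-1/2}),$$
where
$$\varphi(W,Y)=J_0\sum_kw_k^0I_k^{-1}\big\{Y\ell_W(v_k)-\ell_W((A_k)_\beta v_k)\big\}.\tag{A.6}$$
This vector has mean zero and finite variance, so the central limit theorem applies. Norm convergence of $\tilde u$ and $n^{-1}\sum_i\|\xi_i\|^2=O_p(1)$ also give $\hat V\to V$.

Finally, $b=\sum_kw_k^0I_k^{-1}v_k$ satisfies $b^*D_0J_0=I_{p-1}$. Hence $c^Tb$ is a nonzero polynomial for every $c\ne0$. Conditioning on $(X,Y)$ and using (A1),
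$$c^TJ_0^TVJ_0c\ge E\big[\varepsilon^2\{c^Tb(X)\}^2\big]>0.\qquad\square$$

**Proof of Theorem 2.**

*The preliminary fit.* Choose a representation $gB=A$ with $A,B\in F_a^1$ and $a<\omega_1$. By moment determinacy, $E\{T^lB(T)\}\ne0$ for some $l$. Multiplying both functions by a multiple of $t^l$ gives an element of
$$\Theta_0=\{\theta\in\mathcal A^2:M(\beta)\theta=0,\ L_0(B_\beta)=1\}.$$
Comparing (2.4) with its value at this element, and using (A.1), gives
$$\|\tilde\theta\|=O_p(1),\qquad\|M(\tilde\beta)\tilde\theta\|+|L_0(\tilde B_{\tilde\beta})-1|=O_p(n^{-1/2}).\tag{A.7}$$

Consider any deterministic sequence $(\gamma_l,\theta_l)$ with $\theta_l$ bounded and the two residuals in (A.7) tending to zero. By Lemma 1(c), every weak limit point $(\gamma,\theta)$ satisfies $M(\gamma)\theta=0$ and $L_0(B_\gamma)=1$. Moment determinacy and (A.4) give $\gamma=\beta$ and $\theta\in\Theta_0$. Along the corresponding subsequence, $D(\theta_l)$, $(A_l)_{\gamma_l}$ and $(B_l)_{\gamma_l}$ converge in norm, the last two in $F^p_{\omega_3}$.

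For $\theta\in\Theta_0$, on the support of $T$ we have
$$gB=A,\qquad gB'-A'=-g'B.\tag{A.8}$$
Thus $g'B^2=A'B-AB'$ there. The right side is entire and, by (A2), not identically zero. Hence $g'(T)B(T)\ne0$ almost surely.

Given a nonzero $d\perp\beta$, choose an instrument $v\in F_a^p$ with $a<\omega_2$ as in the definition of $\kappa_X$. Every $T^lv$ is an instrument in $\mathcal H$. By (A.2), (A.8) and moment determinacy, one of them is not orthogonal to $D(\theta)d$. So $\Pi_\infty D(\theta)$ is injective on $\beta^\perp$.

These conclusions hold at every limit point of every such deterministic sequence. With (A.7), they imply that $\tilde\beta\to\beta$ in probability. They also imply that the least singular value of $\Pi_\infty D(\tilde\theta)$ on $\beta^\perp$ is bounded away from zero in probability. By (A.3),
$$\Pi_\infty M(\tilde\beta)\tilde\theta=\Pi_\infty D(\tilde\theta)(\tilde\beta-\beta)+O_p(\|\tilde\beta-\beta\|^2).$$
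Therefore $\rho_n=O_p(n^{-1/2})$ and $\|(I^\circ)^{-1}\|=O_p(1)$.

*The instruments.* Put $\tilde\Pi=I-\tilde\Gamma_\infty\tilde\Gamma_\infty^\dagger$. For a fixed instrument $v$ and a fixed $A\in\mathcal A$,
$$\|(I-\tilde\Pi)v\|\le n^{1/4}\|\tilde\Gamma_\infty^*v\|=O_p(n^{-1/4}),\qquad\|\tilde\Pi\Gamma(\beta)A\|=O_p(n^{-1/4}).$$
The range of $\Gamma(\beta)$ is dense in the orthogonal complement of the instruments, and $\|\tilde\Pi\|\le1$. Hence $\tilde\Pi\to\Pi_\infty$ in probability, uniformly on compact subsets of $\mathcal H$. Since $D$ is compact, $\delta_n=o_p(1)$, and Lemma 4 applies.

*The limit.* Condition on the first half of the sample, which fixes $\tilde u$, $\tilde J$ and $\tilde I$. The covariance matrix $\tilde\Omega$ of $\xi(\tilde u)$ dominates $E(\varepsilon^2\tilde b\tilde b^T)$, where $\tilde b=\tilde B_{\tilde\beta}\tilde v$. At each limit point considered above, the components of $\tilde b$ become linearly independent entire functions. By (A1), the limiting matrix is positive definite. Hence $\|\tilde\Omega^{-1}\|=O_p(1)$.

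We also have $\|\xi(\tilde u)\|\le\|\xi\|\|\tilde u\|$, with $E\|\xi\|^2<\infty$ and $\|\tilde u\|=O_p(1)$. This envelope gives the conditional Lindeberg condition and the conditional weak law for the sample covariance. The theorem follows from (A.5). $\square$

**Proof of Theorem 3.**

(a) Put $\Lambda_n=dP_n/dP$. Since $(E\Lambda_n^2)^n$ is bounded, $P_n^n$ is contiguous to $P^n$. The preceding expansions and stochastic bounds therefore persist under $P_n$. Uniformly in $X$,
$$E\{(\Lambda_n-1)\varepsilon\mid X\}=n^{-1/2}\{h(T)+g'(T)d^TX\}+O(n^{-1}).$$

For $\check\beta$, put $\tilde r=g(T)\tilde B_{\tilde\beta}-\tilde A_{\tilde\beta}$. By (A.8) and the limit-point argument, $\tilde r=o_p(1)$ uniformly on the support of $X$. Since $v^\circ$ consists of instruments,
$$\begin{aligned}\sqrt n(E_n\xi-E\xi)(\tilde u)&=\sqrt n\,E\{(\Lambda_n-1)(\varepsilon\tilde B_{\tilde\beta}+\tilde r)\tilde v\}\\&=E\{g'(T)\tilde B(T)v^\circ(X)d^TX\}+o_p(1)\\&=-\tilde I\tilde J^Td+o_p(1).\end{aligned}$$
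The last line uses (A.2) and (A.8) at the limit points. Thus (A.5) holds with $(\beta_n,E_n)$ in place of $(\beta,E)$. The conditional limit argument is unchanged, because $\Lambda_n\to1$ uniformly.

For $\hat\beta$, preservation of the law of $X$ means that $E(\Lambda_n\mid X)=1$. With $b$ as in the proof of Theorem 1,
$$\sqrt nE_n\varphi=\sqrt nJ_0E\{(\Lambda_n-1)\varepsilon b(X)\}\to-J_0b^*D_0d=-d,$$
and the claim follows in the same way.

(b) Let $\varepsilon_c$ be $\varepsilon$ clipped to $[-c,c]$. For large $c$, (A5) shows that
$$\chi=\frac{\varepsilon_c-E(\varepsilon_c\mid X)}{E(\varepsilon\varepsilon_c\mid X)}$$
is bounded. It satisfies $E(\chi\mid X)=0$ and $E(\chi\varepsilon\mid X)=1$.

Let $\mathcal S$ be the linear space of pairs $(S,d)$ such that $S(X,Y)$ is bounded with mean zero, $d\perp\beta$, and $E(\varepsilon S\mid X)=h(T)+g'(T)d^TX$ for some polynomial $h$.

Every such pair generates a local sequence. To see this, put $t=n^{-1/2}$ and $\Delta=(g+th)(\beta_n^TX)-g(T)$, and take
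$$\Lambda_n=1+tS+\chi\big[\Delta\{1+tE(S\mid X)\}-tE(\varepsilon S\mid X)\big].$$
The bracket is uniformly $O(t^2)$, $E\Lambda_n=1$, and $E(\Lambda_n\varepsilon\mid X)=\Delta E(\Lambda_n\mid X)$, as required. With $\bar S=E(S\mid W,Y)$, the chi-square divergence between the laws of the $n$ observations under $P_n$ and $P$ tends to $\exp(E\bar S^2)-1$.

We claim that
$$\inf\{E\bar S^2:(S,d)\in\mathcal S,\ \|d\|=1\}=0.\tag{A.9}$$
Given (A.9), rescaling yields local sequences with $\|d\|=2C$ whose limiting total variation distance from the null experiment is at most any prescribed $\eta>0$. Under $P$, the set $\mathcal C_n$ then contains both $\beta$ and $\beta_n$ with limiting probability at least $1-2\tau-\eta$. This proves (b).

Suppose that (A.9) fails. Then $\bar S\mapsto d$ is a well-defined bounded linear map. By the Riesz theorem, there is a centered square integrable vector $\psi(W,Y)$ with $E(\psi S)=d$ on $\mathcal S$. Let $\phi$ be the density of $U$, and put
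$$q(x,y)=\int\psi(w,y)\phi(w-x)dw,\qquad b(X)=E\{q(X,Y)\chi\mid X\}.$$

For bounded $S_0(X,Y)$, the centered version of $S_0-\chi E(\varepsilon S_0\mid X)$ belongs to $\mathcal S$ with $d=0$. Hence $E(qS_0)=E(b\varepsilon S_0)$ for all such $S_0$, which means that
$$q(X,Y)=b(X)\{Y-g(T)\}\quad\text{a.s.}\tag{A.10}$$
Taking $S=\chi\{h(T)+g'(T)d^TX\}$ and using moment determinacy gives
$$E\{b(X)\mid T\}=0,\qquad E\{g'(T)b(X)d^TX\}=d\quad(d\perp\beta).\tag{A.11}$$

Let $\|X\|\le c_0$. The density $f(w\mid y)$ of $W$ given $Y=y$ is at least a constant times $\exp\{-(\|w\|+c_0)^2/(2\sigma^2)\}$. For almost every $y$ and all $z\in\mathbb C^p$, Cauchy–Schwarz and completion of the square give
$$\begin{aligned}\Big\{\int\|\psi(w,y)\||\phi(w-z)|dw\Big\}^2&\le E(\|\psi\|^2\mid Y=y)\int\frac{|\phi(w-z)|^2}{f(w\mid y)}dw\\&\le C_y\exp\{(\|z\|^2+2c_0\|z\|)/\sigma^2\}.\end{aligned}$$
So $q(\cdot,y)$ is entire. By Lemma 1(a), its components lie in $F_s^p$ for every $s>\sigma^{-2}$.

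By the last part of (A5), there are two distinct such values of $y$ for which (A.10) holds for almost every value of $X$. Solving these two equations shows that $b(X)$ and $g(T)b(X)$ have entire versions $b$ and $a$ with the same growth. Then (A.11) gives $\kappa_X\le\sigma^{-2}$.

Now take a component with $b_j\not\equiv0$, and use coordinates $x=t\beta+z$ with $z\perp\beta$. By Fubini's theorem, the entire function
$$a_j(t,z)b_j(t,z')-a_j(t,z')b_j(t,z)$$
vanishes on a real set of positive Lebesgue measure, and hence identically. Choose a real $z'$ with $B=b_j(\cdot,z')\not\equiv0$, and put $A=a_j(\cdot,z')$. Since $b_j(X)\ne0$ almost surely, we get $g(T)B(T)=A(T)$ almost surely. The growth bound gives $\kappa_g\le\sigma^{-2}$.

Both bounds together contradict $\sigma^2\max(\kappa_g,\kappa_X)>1$. This proves (A.9). $\square$
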